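# A Randomized Approximation Scheme for Cache Placement with Common Zipf Popularity on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Hau et al. formulated the cache placement problem for a backbone network, and solved it in polynomial time when both the treewidth and the number of items are bounded. In their experiments, all nodes request items according to one Zipf distribution. We show that, for such demands, near-optimal placements can be found with any number of items. We give a randomized polynomial-time approximation scheme for every fixed Zipf exponent and every class of networks excluding a fixed minor, including planar networks and networks of bounded treewidth. Link lengths, total demands of nodes and cache sizes are arbitrary, and no cache size is exceeded. The model has no link capacities and no item-specific preassigned copies. We also show that, unless P = NP, there is no such scheme for geometrically decaying popularity on trees, or for uniform popularity on general networks.

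**Keywords:** Combinatorial optimization, facility planning, graph theory, approximation scheme

## 1. Introduction

The operator of a backbone network can reduce traffic by storing copies of items near the users who request them. Caches are limited, so the items compete for space. Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka and Yokoi [20] studied this *cache placement problem* for the Japanese academic network SINET. They observed that backbone networks are structurally simple, and gave an exact algorithm running in $|V|^{O(kw)}$ time for $k$ items on a network $G=(V,E)$ of treewidth $w$.

This bound is polynomial only for a constant number of items, whereas a catalog is usually much larger than the network that delivers it. On the other hand, real demands have structure that the algorithm does not use. In the experiments of [20], the demand of node $v$ for item $i$ is a product $d(v)D(i)$, where the popularity $D(i)$ is proportional to $1/i^s$. This is Zipf's law, a standard model for content requests [7]. It is natural to ask whether a simple network together with such demands makes a large catalog tractable.

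We answer this question as follows. Throughout, demands have the product form, and there are no link capacities or item-specific preassigned copies.

(i) We give a randomized polynomial-time approximation scheme (PTAS) for any number of items, when the network excludes a fixed minor and the popularity follows Zipf's law with a fixed exponent. It suffices that the popularity drops by at most a constant factor when the rank doubles.

(ii) On the same networks, we give a quasi-polynomial-time scheme for every popularity whose positive values are within a polynomial factor of each other.

(iii) We prove that neither the assumption on the popularity nor the assumption on the network can be dropped from (i).

To our knowledge, no approximation scheme was known for an unbounded number of items under Zipf's law with $s>0$, even on trees. The proof of (i) has two parts.

The first part removes the dependence between distance scales. The cost of an item is a weighted count of the balls that contain no copy of it. We cluster the network hierarchically, and replace each ball that crosses a cluster boundary by smaller balls that do not. The replacement depends only on the node weights $d(v)$, so one hierarchy serves all the items. We then show that a cluster only needs to report to its parent the cost of holding a given *number* of distinct items. What remains is a problem with one distance scale, which we call a shallow instance.

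The second part solves shallow instances. Items of almost equal popularity are interchangeable, but Zipf's law produces $\Theta(\log k)$ classes of them, and keeping a counter for each class takes quasi-polynomial time. We show that each relevant group of caches needs counters for only a constant number of classes. The group can afford to store all the more popular items, and the less popular ones can be neglected. The space for this is obtained without deleting the last copy of any item.

Section 2 gives the model, the main theorems and the known results that we use. Sections 3 and 4 contain the two parts of the proof. Section 5 proves the hardness results.

### Related work

For arbitrary metrics and demands, Baev et al. [3] gave a 10-approximation algorithm. Through the matroid median problem, the ratio was improved to 8 by Swamy [29] and to $7.081+\varepsilon$ by Krishnaswamy et al. [24]. Etesami [15] recently obtained $1+2e$. Exact algorithms are known for ultrametrics [22] and for a constant number of clients [1]. The parameterized complexity of a related model that maximizes the hit rate is studied in [17, 27]. For Zipf popularity on a square grid, Gitzenis et al. [19] found placements that are optimal up to a constant factor.

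Approximation schemes are known for problems with one kind of facility. These include the $p$-median problem in the Euclidean plane [2], in doubling metrics [9] and in minor-free graphs [10], and facility location in planar graphs [12]. Minor-free metrics embed into graphs of polylogarithmic treewidth with expected distortion $1+\varepsilon$ [11], which leads to quasi-polynomial-time schemes.

We use several ideas from this literature. Random shifting goes back to Baker [4], and dynamic programming over a random hierarchy was applied to medians in [2]. Cohen-Addad et al. [9] move a badly cut client to its facility in an approximate solution, and also open some facilities of that solution. Opening a copy in our problem would displace another item. We therefore move demand only towards other demand, separately at each scale, and use no reference solution. Lemma 2.5 is a simple randomized relative of the additive distance approximations in [6, 16].

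## 2. Model and Main Results

### 2.1. Cache placement problem with common popularity

Let $G=(V,E)$ be a connected graph with nonnegative link lengths, and let $\mathrm{dist}$ be its shortest-path distance. Each node $v$ has an integer cache size $q(v)\ge0$ and a weight $d(v)\ge0$. The items $1,\dots,k$ have popularities $D(1)\ge\dots\ge D(k)\ge0$, and we assume $\sum_v q(v)\ge k$. For a set $A$ of items, write $D(A)=\sum_{i\in A}D(i)$. The size of the input, in which the items are listed, is denoted by $N$.

A *placement* is a list of nonempty sets $S_1,\dots,S_k\subseteq V$ such that each node $v$ belongs to at most $q(v)$ of them. Its cost is

$$\sum_{i=1}^k D(i)f(S_i),\qquad\text{where}\quad f(S)=\sum_{v\in V}d(v)\,\mathrm{dist}(v,S).$$

Let OPT be the minimum cost. This is problem (2.1) of [20] with demands $d(v)D(i)$. An origin server holding the whole catalog is represented by a node with $q(v)=k$.

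We call $D$ *$\sigma$-smooth* if it is positive and $D(i)\le\sigma D(i')$ whenever $i'\le2i$. Zipf's law with exponent $s\ge0$ is $2^s$-smooth.

**Theorem 2.1.** *Fix $h$, $\sigma$ and $\varepsilon>0$. If $G$ has no $K_h$ minor and $D$ is $\sigma$-smooth, a randomized polynomial-time algorithm finds a placement of expected cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Theorem 2.2.** *Fix $h$ and $\varepsilon>0$. If $G$ has no $K_h$ minor and $D$ is arbitrary, the same guarantee is attained in $N^{O(1+\log\Delta)}$ time, where $\Delta$ is the ratio of the largest to the smallest positive popularity.*

The output is a feasible placement for every outcome of the random choices.

We contract links of length zero, adding up cache sizes and weights. We then scale the lengths so that distinct nodes are at distance at least 1. Let $B(v,r)=\{u:\mathrm{dist}(u,v)\le r\}$. Diameters are always measured by $\mathrm{dist}$. We assume $\varepsilon\le1$.

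### 2.2. Decompositions of minor-free graphs

We use two standard forms of the decomposition theorem of Klein, Plotkin and Rao.

**Theorem 2.3** ([21]; see also [23, 28]). *For every $h$ there are positive integers $\beta$ and $\chi$ such that the following can be done in polynomial time for any $K_h$-minor-free $G$ and any $R>0$.*

*(a) Sample a partition of $V$ into connected sets of diameter at most $R$, such that each ball $B(v,r)$ lies in one part with probability at least $1-\beta r/R$.*

*(b) Find $\chi$ partitions of $V$ into sets of diameter at most $\beta R$, such that each ball $B(v,R)$ lies in a part of one of them.*

**Theorem 2.4** (Dvořák and Sereni [14]). *For every $h$ and $\delta>0$ there is a constant $m$ with the following property. Given a $K_h$-minor-free graph, one can sample in polynomial time a vertex set $X$ and a rooted forest of depth at most $m$ on the remaining vertices. Each vertex belongs to $X$ with probability at most $\delta$, and each edge avoiding $X$ joins a vertex to one of its ancestors.*

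We recall the construction to confirm its running time. By [13], for any constant $p$ the vertices can be partitioned in polynomial time into $p$ sets so that deleting any one set leaves bounded treewidth. Delete a random set, and complete the rest to a chordal graph of bounded clique number [5]. Take a breadth-first layering of each component. Every layer has smaller clique number, and the neighbors of a component of a layer in the preceding layer form a clique [25]. Delete every $p'$-th layer with a random offset, for a large constant $p'$, and recurse on the components of the other layers. Finally, hang the forest of each component below the deepest surviving vertex of its clique, if there is one.

**Lemma 2.5.** *Fix $h$, $\alpha\ge1$ and $\delta>0$. Given a $K_h$-minor-free $G$ and $R>0$, one can sample in polynomial time a rooted tree of constant depth with leaf set $V$, each of whose inner vertices is located at a node of $G$. If $u\ne v$ and $\mathrm{dist}(u,v)\le\alpha R$, then with probability at least $1-\delta$ the leaves $u$ and $v$ have a common ancestor $p$ with*

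$$\mathrm{dist}(u,p)+\mathrm{dist}(p,v)\le\mathrm{dist}(u,v)+2R.$$

*Proof.* Contract the parts given by Theorem 2.3(a), and apply Theorem 2.4 to the resulting minor with parameter $\delta/(1+\alpha\beta)$. Locate each part at one of its nodes, and add an arbitrarily located root above the forest. Hang each node of $G$ below its part, or below the root if its part was deleted.

A fixed shortest $u$–$v$ path meets at most $1+\alpha\beta$ parts in expectation. With probability at least $1-\delta$, none of them is deleted. They then form a connected subgraph, so one of them is an ancestor of all the others. Its location is within distance $R$ of the path. □

## 3. Reducing to Shallow Instances

A *$\gamma$-shallow instance* consists of a number $a\le k$ of items and the following data.

- A rooted tree with leaf set $J$, and a nondecreasing function $F_j:\{0,\dots,k\}\to[0,+\infty]$ for each $j\in J$.
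- A family of *hubs*. A hub is attached to a vertex of the tree, and is a subset of the leaves below that vertex. Different hubs may be equal as sets. There is a hub $\{j\}$ at each leaf $j$, and a hub $J$ at the root. The family $\mathcal H_j$ of hubs attached along the path from the root to $j$ has at most $\gamma$ members.
- For each $j\in J$, a number $W_j\ge0$ and a nonincreasing function $\psi_j$ on the subfamilies of $\mathcal H_j$. It is zero on subfamilies containing the hub $\{j\}$, and lies in $[W_j,\gamma W_j]$ on the others.

For $Y\subseteq J$, put

$$\varphi(Y)=\sum_{j\in J}\psi_j(\{H\in\mathcal H_j:H\cap Y\ne\emptyset\}).$$

A *solution* is a list of nonempty sets $Y_1,\dots,Y_a\subseteq J$. Its *loads* are $a_j=|\{i:j\in Y_i\}|$, and its *value* is $\sum_jF_j(a_j)+\sum_{i\le a}D(i)\varphi(Y_i)$.

**Proposition 3.1.** *Fix $\gamma$ and $\varepsilon>0$. Given a $\gamma$-shallow instance, one can find a solution whose value is at most*

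$$\sum_jF_j(a_j^*)+(1+\varepsilon)\sum_{i\le a}D(i)\varphi(Y_i^*)$$

*for every solution $Y^*$ with loads $a^*_j$. The running time is polynomial if $D$ is $\sigma$-smooth for a fixed $\sigma$. For arbitrary $D$, it is the instance size raised to the power $O(1+\log\Delta)$.*

The first sum is not multiplied by $1+\varepsilon$, so errors will not compound when we apply the proposition recursively. We prove it in Section 4. In this section we deduce Theorems 2.1 and 2.2 from it.

### 3.1. Moving demand into disjoint cells

A *client* is a node of positive weight.

**Lemma 3.2.** *Given $r>0$, one can find in polynomial time pairwise disjoint sets of diameter at most $\beta r$, called cells, and a probability distribution $\pi(v,\cdot)$ on the clients for each client $v$, such that*

*(a) if $\pi(v,x)>0$, then $\mathrm{dist}(v,x)\le\chi\beta r$ and $B(x,r)$ lies in a cell;*

*(b) $\sum_v d(v)\pi(v,x)\le\chi\,d(x)$ for every client $x$.*

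*Proof.* Let $\mathcal Q_1,\dots,\mathcal Q_\chi$ be the partitions of Theorem 2.3(b) for $R=r$. We regard parts of different partitions as different objects. Assign each client $v$ to one part containing $B(v,r)$. The *mass* of a part is the total weight assigned to it.

Set $\mathcal I_1=\mathcal Q_1$. For $t\ge2$, let $\mathcal I_t$ be a pairwise disjoint subfamily of $\mathcal I_{t-1}\cup\mathcal Q_t$ of maximum mass. This is a maximum-weight independent set in a bipartite graph, so it can be found in polynomial time. The cells are the members of $\mathcal I_\chi$.

Let $\mathcal Y$ be a subfamily of $\mathcal I_{t-1}$ or of $\mathcal Q_t$. The members of $\mathcal I_t$ that meet a member of $\mathcal Y$ have at least the mass of $\mathcal Y$, since otherwise we could replace them by $\mathcal Y$. By the max-flow min-cut theorem, the mass of $\mathcal I_{t-1}$ can therefore be sent to intersecting members of $\mathcal I_t$, so that each member receives at most its own mass. The same holds for $\mathcal Q_t$.

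Compose these transfers, forwarding mass proportionally. Each cell receives at most its own mass from each of the $\chi$ partitions. Distribute what a cell receives among its assigned clients in proportion to their weights. This defines $\pi$ and proves (b). Every unit of mass travels through at most $\chi$ parts, consecutive ones intersecting, which proves (a). □

### 3.2. A hierarchy of clusters

Put $\Lambda=2\chi\beta+1$. We use integer constants $g$ and $b>2g$, to be chosen in Lemma 3.3. We require

$$\Lambda^{g-1}\ge20,\qquad\eta:=4\beta\Lambda^{-g}\le1/2.$$

Choose $t_0$ uniformly from $\{-g-b,\dots,-g-1\}$, and define

$$t_\ell=t_0+\ell b,\qquad R_\ell=\Lambda^{t_\ell},\qquad r_\ell=\Lambda^{-g}R_\ell.$$

Note that $\Lambda^gR_0<1$. Let $L$ be the least positive integer for which $r_L$ is at least the diameter of $V$. It is polynomial in $N$.

We construct successively coarser partitions $\mathcal C_0,\dots,\mathcal C_L$ of $V$. The members of $\mathcal C_\ell$ are the *clusters* of level $\ell$, and have diameter at most $R_\ell$. Clusters of different levels are regarded as different. The *children* of a cluster are the clusters of the preceding level that it contains.

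The partition $\mathcal C_0$ consists of singletons. We obtain $\mathcal C_\ell$ from $\mathcal C_{\ell-1}$ in two steps.

First, for $t=t_{\ell-1}+1,\dots,t_\ell-g$ in this order, apply Lemma 3.2 with $r=2\Lambda^{t-1}$, and call the resulting distributions $\pi_t$. For each cell, merge all the current parts contained in it. By induction, the parts have diameter at most $\Lambda^t$ after step $t$. If $\pi_t(v,x)>0$, every part that met $B(x,\Lambda^{t-1})$ before the step was contained in $B(x,2\Lambda^{t-1})$, and hence in one common cell. Together with the distance bound of Lemma 3.2(a), this gives

$$B(x,\Lambda^{t-1})\text{ lies in one part after step }t,\qquad B(x,\Lambda^{t-1})\subseteq B(v,\Lambda^t).\tag{3.1}$$

Second, choose a node in each current part, and sample a partition by Theorem 2.3(a) with $R=R_\ell/2$. Merge the parts whose chosen nodes fall in the same set. The resulting diameters are at most $R_\ell/2+2r_\ell\le R_\ell$. For $\ell=L$, we merge all the parts instead.

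A node $v$ is *cut at level $\ell\ge1$* if $B(v,r_\ell)$ is not contained in a cluster of level $\ell$. This can happen only if the sampled partition splits $B(v,2r_\ell)$. It therefore has probability at most $\eta$, conditionally on all earlier choices.

We now create weighted balls. For $\ell\ge1$, call $[\Lambda^gR_{\ell-1},\,r_\ell)$ the *range* of level $\ell$. Each client $v$ creates the following balls of level $\ell$, where balls of weight zero are omitted.

- **Type A**, if $\ell\ge1$ and $v$ is not cut at level $\ell$. For each multiple $r$ of $R_{\ell-1}$ in the range, create $B(v,r)$ with weight $d(v)R_{\ell-1}$.
- **Type B**, if $\ell\ge1$ and $v$ is cut at level $\ell$. For each integer $t$ with $\Lambda^t$ in the range and each client $x$, create $B(x,\Lambda^{t-1})$ with weight $d(v)\pi_t(v,x)\Lambda^{t+1}$.
- **Type C**, for every $\ell\ge0$. With $t=t_\ell-g$, for each client $x$, create $B(x,\Lambda^{t-1})$ with weight $d(v)\pi_t(v,x)\Lambda^gR_\ell$. For $\ell=0$ we set $\pi_t(v,v)=1$, so the ball is $\{v\}$.

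Every ball of level $\ell$ is contained in a cluster of level $\ell$, and we say that it *belongs* to that cluster. Let $W_C$ be the total weight of the balls belonging to $C$ or to its descendants. By Lemma 3.2(b),

$$\text{the balls of level }\ell\text{ with center }x\text{ have total weight at most }4\chi\,d(x)\Lambda^gR_\ell.\tag{3.2}$$

For every nonempty $S\subseteq V$,

$$f(S)\le\text{the total weight of the balls disjoint from }S.\tag{3.3}$$

Indeed, $\mathrm{dist}(v,S)$ is the measure of the radii $r$ with $B(v,r)\cap S=\emptyset$. A ball of type A pays for the radii in $[r,r+R_{\ell-1})$. By (3.1), the balls of type B pay for $[\Lambda^t,\Lambda^{t+1})$. Those of type C pay for $[r_\ell,\Lambda^gR_\ell)$, or for $[0,\Lambda^gR_0)$ when $\ell=0$. These intervals cover $[0,\Lambda^gR_L)$.

### 3.3. Replacing balls by hubs

Fix a level $\ell\ge1$ and write $R=R_{\ell-1}$. The balls of this level have radii between $\Lambda^{g-1}R\ge20R$ and $\Lambda^bR$.

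Split each ball with center $x$ into copies indexed by clients $y$, giving copy $y$ the fraction $\pi_{t_{\ell-1}-g}(x,y)$ of the weight. We again call the copies of positive weight balls. The *anchor* of copy $y$ is the cluster of level $\ell-1$ containing $y$. It lies in $B(x,2R)$, so it is a child of the cluster to which the ball belongs.

At level $\ell-1$, client $x$ created a ball of type C with center $y$ and weight $d(x)\pi_{t_{\ell-1}-g}(x,y)\Lambda^gR$. That ball belongs to the anchor. Comparing with (3.2), we obtain

$$\text{the balls with anchor }j\text{ have total weight at most }4\chi\Lambda^bW_j.\tag{3.4}$$

Independently of the hierarchy, sample the tree of Lemma 2.5 with this $R$, with $\alpha=\Lambda^b$ and with $\delta=1/(4\chi\Lambda^b)$. Let $C$ be a cluster of level $\ell$, and let $J$ be its set of children. Choose a node $v_j$ in each $j\in J$, and identify $j$ with the leaf $v_j$. Keep only these leaves and their ancestors. To each inner vertex $p$, attach the hubs

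$$H(p,m)=\{j\in J\text{ below }p:\mathrm{dist}(p,v_j)\le mR\},\qquad m=0,1,\dots,\Lambda^b.$$

Also add the hubs $\{j\}$ and $J$.

Let $B(x,r)$ belong to $C$ and have anchor $j$. The *hubs of this ball* are $\{j\}$ and all $H(p,m)$ such that $p$ is an ancestor of $j$ and

$$\mathrm{dist}(v_j,p)+mR\le r-3R.$$

The *trace* of the ball is the union of the children that occur in its hubs. By the triangle inequality, the trace is contained in the ball.

Conversely, a fixed node $u\in B(x,r-9R)$ lies in the trace with probability at least $1-\delta$. To see this, let $j'$ be the child containing $u$. We may assume $j'\ne j$. Then $\mathrm{dist}(v_j,v_{j'})\le r-6R$. With probability at least $1-\delta$, some common ancestor $p$ satisfies $\mathrm{dist}(v_j,p)+\mathrm{dist}(p,v_{j'})\le r-4R$. We can then take $m=\lceil\mathrm{dist}(p,v_{j'})/R\rceil$.

A ball of level 0 is its own trace. Let $\tilde f(S)$ be the total weight of the balls whose traces are disjoint from $S$, and put

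$$\mathrm{err}(S)=\sum_{\text{clusters }C:\ C\cap S=\emptyset}W_C.$$

**Lemma 3.3.** *The constants $g$ and $b$ can be chosen, depending only on $h$ and $\varepsilon$, so that the following holds for every nonempty $S\subseteq V$. We always have $f(S)\le\tilde f(S)$, and*

$$\mathbb E[\tilde f(S)+\mathrm{err}(S)]\le(1+\varepsilon)f(S).$$

*Proof.* The first claim follows from (3.3), because traces are contained in their balls.

Call a ball $B(x,r)$ of level $\ell\ge1$ *far* if $\mathrm{dist}(x,S)>r-9R_{\ell-1}$. Call a ball of level 0 far if it misses $S$. Given the hierarchy, the trace of a ball that is not far misses $S$ with probability at most $\delta$, and only if its anchor misses $S$. By (3.4), such balls contribute at most $\mathbb E[\mathrm{err}(S)]$ to $\mathbb E[\tilde f(S)]$. It remains to bound the weight of the far balls and $\mathrm{err}(S)$.

Fix a center $x$ and put $\rho=\mathrm{dist}(x,S)$. If $\rho=0$, balls with center $x$ contribute to neither quantity, so assume $\rho\ge1$. Every far ball with center $x$ has radius less than $2\rho$.

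- The intervals $[r,r+R_{\ell-1})$ of the far balls of type A are disjoint. Each ends before $\rho+10R_{\ell-1}\le(1+20\Lambda^{-g})\rho$. Their total weight is thus at most $(1+20\Lambda^{-g})d(x)\rho$.
- The far balls of type B would have weight at most $4\chi\Lambda^2d(x)\rho$ even if every client were cut at every level, by Lemma 3.2(b). Their expected weight is at most $\eta$ times this bound.
- The far balls of type C have weight at most
$$\Theta_x=\chi\,d(x)\sum_{\ell:\ r_\ell<2\Lambda\rho}\Lambda^gR_\ell.$$
This depends only on $t_0$. Each integer is one of the $t_\ell$ with probability at most $1/b$, so $\mathbb E[\Theta_x]\le4\chi\Lambda^{2g+1}d(x)\rho/b$.

Next consider the contribution of balls with center $x$ to $\mathrm{err}(S)$. It arises only in clusters containing $x$. By (3.2), the contribution in the cluster of level $\ell$ is at most $8\chi d(x)\Lambda^gR_\ell$. The levels with $r_\ell<\rho$ therefore contribute at most $8\Theta_x$ in total.

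Suppose that $r_\ell\ge\rho$ and that the level-$\ell$ cluster of $x$ misses $S$. Then $x$ is cut at every level $\ell'\le\ell$ with $r_{\ell'}\ge\rho$. Given $t_0$, the expected number of such levels $\ell$ is at most $\eta+\eta^2+\dots\le2\eta$. All balls counted in such a cluster are far, so each such level contributes at most $(2+4\chi\Lambda^2)d(x)\rho+\Theta_x$.

Summing over $x$ gives

$$\mathbb E[\tilde f(S)+\mathrm{err}(S)]\le\bigl(1+O(\Lambda^{-g}+\Lambda^{2g}/b)\bigr)f(S),$$

where the hidden constant depends only on $h$. Choose first $g$ and then $b$ sufficiently large. □

### 3.4. Dynamic programming over the hierarchy

Let $C$ be a cluster of positive level with set of children $J$. For $j\in J$ and $\mathcal X\subseteq\mathcal H_j$, set $\psi_j(\mathcal X)=0$ if $\{j\}\in\mathcal X$. Otherwise, let $\psi_j(\mathcal X)$ be $W_j$ plus the weight of the balls with anchor $j$ that have no hub in $\mathcal X$. By (3.4) and Lemma 2.5, these data are $\gamma$-shallow for a constant $\gamma=\gamma(h,\varepsilon)$. Denote the resulting function $\varphi$ by $\varphi_C$. It is at most $W_C$.

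Let $\tilde f_C$ be the part of $\tilde f$ that comes from balls belonging to $C$ or its descendants. If $Y$ is the set of children that meet $S$, then

$$\tilde f_C(S)=\varphi_C(Y)+\sum_{j\in Y}\tilde f_j(S\cap j).\tag{3.5}$$

For every cluster $C$ and $0\le a\le k$, we compute a number $F_C(a)$, nondecreasing in $a$. When it is finite, we also compute nonempty sets $S_1,\dots,S_a\subseteq C$ that respect the cache sizes and satisfy

$$\sum_{i\le a}D(i)\tilde f_C(S_i)\le F_C(a).\tag{3.6}$$

For a cluster $\{v\}$ of level 0, the number is 0 if $a\le q(v)$, and $+\infty$ otherwise.

For a cluster of positive level, apply Proposition 3.1 for each $a$, using the functions $F_j$ of its children. Consider a returned solution of finite value. Let $i_1<\dots<i_{a_j}$ be the items with $j\in Y_i$. Inside $j$, give item $i_m$ the $m$-th set of the list computed for $F_j(a_j)$. Since $D(i_m)\le D(m)$, equation (3.5) shows that the left side of (3.6) is at most the value of the solution. Define $F_C(a)$ as the least value returned for any $a'\ge a$, and discard the last $a'-a$ sets of the corresponding list.

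The algorithm outputs the list for $F_V(k)$. By Lemma 3.3, its cost is at most $F_V(k)$.

*Proof of Theorems 2.1 and 2.2.* Let $S_1^*,\dots,S_k^*$ be an optimal placement. For a cluster $C$, let $A_C$ be the set of items stored in $C$, and put $a_C=|A_C|$. If $C$ has positive level, let $Y_{C,i}$ be the set of its children that meet $S_i^*$.

We form a solution of the shallow instance of $C$ with $a=a_C$. An item of $A_C\cap\{1,\dots,a_C\}$ keeps its set $Y_{C,i}$. The sets of the other items of $A_C$ are given bijectively to the items of $\{1,\dots,a_C\}\setminus A_C$. The load of child $j$ is $|A_j|=a_j$. Since $\varphi_C\le W_C$, Proposition 3.1 yields

$$F_C(a_C)\le\sum_{j\in J}F_j(a_j)+(1+\varepsilon)\Bigl(\sum_{i\in A_C}D(i)\varphi_C(Y_{C,i})+\sum_{i\notin A_C}D(i)W_C\Bigr).$$

At level 0 we have $F_C(a_C)=0$. Expanding the inequality from the root and using (3.5), we get

$$F_V(k)\le(1+\varepsilon)\sum_{i=1}^kD(i)\bigl(\tilde f(S_i^*)+\mathrm{err}(S_i^*)\bigr).$$

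Thus $F_V(k)$ is always finite, and by Lemma 3.3 its expectation is at most $(1+\varepsilon)^2\mathrm{OPT}$. There are polynomially many clusters, balls and calls to Proposition 3.1. Rescaling $\varepsilon$ completes the proof. □

**Remark 3.1.** The same proof allows a nonnegative storage cost at each node that is nondecreasing in the number of items stored there. One uses it as the function $F_{\{v\}}$. With $k=1$, this includes facility location with nonuniform opening costs on minor-free graphs.

## 4. Solving Shallow Instances

In this section we prove Proposition 3.1. Round each positive popularity up to a power of $1+\varepsilon$. This loses a factor of at most $1+\varepsilon$, in the second sum only. A smooth $D$ remains smooth, and we again call its constant $\sigma$.

Until the end of the section, assume that $D$ is $\sigma$-smooth. For $x\ge1$ put $\sigma[x]=\sigma^{\lceil\log_2x\rceil}$. Then

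$$D(i)\le\sigma[x]\,D(i')\qquad\text{whenever }i'\le xi.\tag{4.1}$$

This remains true on any interval of items after its members are renumbered from 1.

We fix four constants, in the following order.

- $\theta>0$ satisfies $\theta\le1/(8\gamma)$ and $4\theta\gamma^2(\gamma+\sigma^2)\le\varepsilon/2$.
- $\Gamma=\max\{\sigma[1/\theta],\,\gamma\sigma^2\}$.
- $\lambda\ge1$ satisfies $2\gamma^2\sigma[2/\theta]/(\lambda\theta)\le\varepsilon/2$.
- $M$ is an integer with $(1+\varepsilon)^M>\sigma[\lambda]$.

### 4.1. Plans

A *division* partitions $\{1,\dots,a\}$ into intervals. At most two of them are called *runs*. The others are called *flat*, and there are at most $\lceil\log_{1+\varepsilon}(2\gamma)\rceil+2$ of them. There are polynomially many divisions, and the algorithm tries all of them.

Fix a division. Let $D'$ equal $D$ on the runs, and the average of $D$ on each flat interval. A *class* is a flat interval, or a maximal set of equally popular items in a run. The *head* of a run consists of its items that are more than $\Gamma$ times as popular as its last item. A head is a union of classes, and only a constant number of classes lie outside the heads.

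A *plan* consists of the following choices for each hub $H$.

1. A set $P_H$ consisting of an initial sequence of classes from each head. These sequences may be empty. Let $T_H$ consist of all items outside the heads, together with the next $M$ classes of each head, or as many as remain. We say that $H$ *tracks* the items of $T_H$.
2. A set $O_{j,H}\subseteq T_H$ for each $j\in H$. Put $U_H=\bigcup_{j\in H}O_{j,H}$.
3. An integer $z_{j,H,Q}\in\{0,\dots,k\}$ for each $j\in H$ and each head $Q$, such that $\sum_{j\in H}z_{j,H,Q}\ge|P_H\cap Q|$.

For the root hub we require $P_J\cup U_J=\{1,\dots,a\}$.

A plan thus promises that the items of $P_H\cup U_H$ are stored somewhere in $H$. It specifies the locations of the tracked items, and only reserves space for the items of $P_H$.

Let $O_j=\bigcup_{H\ni j}O_{j,H}$. The *space* used at $j$ is

$$s_j=\Bigl|O_j\setminus\bigcup_QQ\Bigr|+\sum_Q\min\Bigl\{|Q|,\ |O_j\cap Q|+\sum_{H\ni j}z_{j,H,Q}\Bigr\},$$

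where $Q$ ranges over the heads. The *cost* of the plan is

$$\sum_{j\in J}\Bigl(F_j(s_j)+\sum_{i\le a}D'(i)\,\psi_j(\{H\in\mathcal H_j:i\in P_H\cup U_H\})\Bigr).\tag{4.2}$$

**Lemma 4.1.** *A plan can be converted in polynomial time into a solution whose value is at most the cost of the plan.*

*Proof.* Store $O_j$ at $j$. For each $H$ and $Q$, distribute $P_H\cap Q$ among the leaves $j\in H$, giving at most $z_{j,H,Q}$ items to $j$. Leaf $j$ receives at most $s_j$ distinct items.

Let $Y_i$ be the set of leaves that receive $i$. It meets every hub $H$ with $i\in P_H\cup U_H$, so it is nonempty. By the monotonicity of $F_j$ and $\psi_j$, the value of this solution with respect to $D'$ is at most (4.2).

Finally, reorder the sets so that $\varphi(Y_i)$ is nondecreasing. This preserves the loads, and minimizes $\sum_iD(i)\varphi(Y_i)$ over all orders. Since $D'$ is an average of permutations of $D$, the minimum is at most the previous sum with respect to $D'$. □

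### 4.2. Dynamic programming algorithm for plans

Make the tree binary by inserting vertices without hubs. A *state* at a vertex $x$ records the following for each hub $H$ attached to $x$ or to an ancestor of $x$:

- the sets $P_H$ and $U_H\subseteq T_H$;
- a set $O_{x,H}\subseteq U_H$, representing the union of $O_{j,H}$ over the leaves $j\in H$ below $x$;
- for each head $Q$, an integer $z_{x,H,Q}\le k|J|$, representing the sum of $z_{j,H,Q}$ over those leaves.

For a hub attached to $x$ itself, we require $O_{x,H}=U_H$ and $z_{x,H,Q}\ge|P_H\cap Q|$. At a leaf $j$, the integers are at most $k$, and we require $O_{j,H}=\emptyset$ and $z_{j,H,Q}=0$ when $j\notin H$.

The value of a state at a leaf $j$ is the $j$-th summand of (4.2). At an inner vertex, the value is the minimum total value of compatible states at its children. Compatibility means that, for the hubs recorded at the parent, the sets $P_H$ and $U_H$ agree, the sets $O$ combine by union, and the integers $z$ combine by addition. The minimum cost of a plan is the least value of a root state with $P_J\cup U_J=\{1,\dots,a\}$.

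There are exponentially many states, but the recurrence is invariant under every permutation of items that preserves the classes. It therefore suffices to compute one value for each orbit.

A transition involves at most three states, and hence at most $3\gamma$ hub records. Each set $P_H$ is one of at most $(k+1)^2$ unions of classes. Once these are chosen, only a constant number of classes are tracked, and the at most $6\gamma$ sets $U$ and $O$ lie in their union. The orbit of the transition is determined by the sets $P_H$, the integers $z$, and the number of items in each tracked class having each pattern of membership in the sets $U$ and $O$.

This is a constant number of polynomially bounded integers. Thus all orbits of transitions can be listed and checked in polynomial time. An optimal plan is recovered from the root downwards, by choosing sets with the recorded membership counts. We have proved the following lemma.

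**Lemma 4.2.** *For a given division, a plan of minimum cost can be found in polynomial time.*

### 4.3. Existence of a good plan

**Lemma 4.3.** *For every solution $Y_1,\dots,Y_a$ with loads $a_j^*$, some division has a plan of cost at most*

$$\sum_jF_j(a_j^*)+(1+\varepsilon)\sum_{i\le a}D(i)\varphi(Y_i).$$

*Proof.* We may assume that $\varphi(Y_1)\le\dots\le\varphi(Y_a)$.

**Choosing the division.** Let $\Omega=\sum_jW_j$, and let $j^*$ maximize $W_j$. Every $Y$ has $\varphi(Y)\le\gamma\Omega$. Every $j\ne j^*$ has $\varphi(\{j\})\ge\Omega-W_j\ge\Omega/2$.

Partition the items with $\varphi(Y_i)\ge\Omega/2$ into flat intervals, on each of which $\varphi(Y_i)$ varies by a factor of at most $1+\varepsilon$. Among the other items, those with $\varphi(Y_i)=\varphi(\{j^*\})$ form one more flat interval. The remaining items form at most two intervals, which are the runs. By construction, $|Y_i|\ge2$ for every item in a run.

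An item $i$ of a flat interval is put into $O_{j,H}$ exactly when $j\in Y_i\cap H$. These items use the same space as before, and replacing $D$ by $D'$ increases their cost by a factor of at most $1+\varepsilon$.

The runs are treated separately. Fix one and renumber its items $1,\dots,n$. We construct its part of the plan so that it uses no additional space at any leaf, and its expected cost is at most $(1+\varepsilon)\Phi$, where $\Phi=\sum_{i\le n}D(i)\varphi(Y_i)$.

Let $A_j=\{i\le n:j\in Y_i\}$ and $n_j=|A_j|$, and put

$$\mu_j=W_j\,D(\{1,\dots,n\}\setminus A_j).$$

Then $\sum_j\mu_j\le\Phi$. Let $Q$ be the head of the run. By (4.1) and the choice of $\Gamma$, we have $|Q|\le\theta n$.

**Freeing space.** Call $j$ *large* if $n_j>n/2$, and *small* otherwise. A *copy* is a pair $(i,j)$ with $i\in A_j$. The *candidates* at $j$ are the copies of the last $\lceil n_j/2\rceil$ items of $A_j$. Each candidate has $i>n_j/2$.

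For each hub we define a number $p_H$, and we request evictions as follows.

- If $H$ has no large member, let $u_H=\sum_{j\in H}n_j$ and $p_H=\min\{|Q|,\lfloor\theta u_H\rfloor\}$. The hub requests $p_H$ evictions among the candidates at its members. There are at least $u_H/2$ such candidates.
- If $H$ has a large member, let $p_H=|Q|$. The hub makes no request.
- A large leaf $j$ requests $|Q\setminus A_j|$ evictions among its own candidates. There are more than $n/4$ of these, and none belongs to $Q$.

Consider the flow network in which each request sends exactly its amount to its candidates, each copy passes at most one unit to its item, and item $i$ passes at most $|Y_i|-1$ units to the sink.

Spread each request uniformly over its candidates. A leaf belongs to at most $\gamma$ hubs, so each copy receives at most $4\theta\gamma\le1/2$. Item $i$ receives at most $|Y_i|/2\le|Y_i|-1$. This flow is feasible, and hence is a convex combination of feasible integral flows.

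Sample an integral flow from this combination, and evict the copies that it uses. All requests are met by distinct copies. Each copy is evicted with probability at most $4\theta\gamma$, and every item retains a copy. Let $A_j'$ be the set of items remaining at $j$.

**Defining the plan.** Within this run, let $P_H$ be the union of the classes contained in $\{1,\dots,p_H\}$, and let $O_{j,H}=A_j'\cap T_H$. For small $j$, let $z_{j,H,Q}$ be the number of copies evicted at $j$ for $H$. For large $j$, let $z_{j,H,Q}=|Q|$. Then $\sum_{j\in H}z_{j,H,Q}\ge p_H$.

A small leaf uses at most $|A_j'|+\sum_Hz_{j,H,Q}=n_j$ space. A large leaf uses at most $|Q|+|A_j'\setminus Q|=n_j$.

The root hub either has a large member or has $u_J\ge2n$. In both cases $P_J=Q$. All other items are tracked and retain a copy, so they belong to $U_J$. Thus the plan is valid.

**Bounding the cost.** Compare the term for leaf $j$ and item $i$ in (4.2) with its value in the given solution. It increases by at most $\gamma W_jD(i)$. If it increases, then $i\notin P_{\{j\}}\cup U_{\{j\}}$, and some $H\in\mathcal H_j$ meets $Y_i$ although $i\notin P_H\cup U_H$. Hence one of the following cases occurs.

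1. The copy $(i,j)$ is evicted.
2. $i\notin A_j$, and all copies of $i$ in some $H\in\mathcal H_j$ meeting $Y_i$ are evicted.
3. $i\notin P_{\{j\}}$, and $i\notin P_H\cup T_H$ for some $H\in\mathcal H_j$ meeting $Y_i$.

We will use the following observation. At least $m/2$ of the first $m$ items are absent from $A_j$ when $m\ge2n_j$. Therefore

$$\mu_j\ge W_j\,\frac m2\,D(m)\qquad\text{for }\max\{1,2n_j\}\le m\le n.\tag{4.3}$$

*Case 1.* Suppose that $j$ is small and $n_j>0$. It has at most $n_j$ candidates, each of popularity at most $\sigma^2D(2n_j)$. By (4.3), the expected increase is at most $4\theta\gamma^2\sigma^2\mu_j$.

If $j$ is large, the increase is at most $\gamma W_j\sigma^2D(n)|Q\setminus A_j|$. On the other hand, $P_{\{j\}}=Q$. The term of each item in $Q\setminus A_j$ thus drops from at least $W_j\Gamma D(n)$ to zero. Since $\Gamma\ge\gamma\sigma^2$, this saving pays for the increase.

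*Case 2.* Fix one copy of $i$ in each hub of $\mathcal H_j$ that meets $Y_i$. The probability that one of these is evicted is at most $4\theta\gamma^2$. The expected increase at $j$ is thus at most $4\theta\gamma^3\mu_j$.

*Case 3.* Fix $j$ and $H$, and let $i_0$ be the first item for which this case occurs with them. Then $i_0\in Q$, and neither $P_H$ nor $P_{\{j\}}$ is all of $Q$. Consequently $j$ is small, $H$ has no large member, and

$$p_H+1>\theta u_H,\qquad p_{\{j\}}+1>\theta n_j.$$

Item $p_H+1$ lies in the first class after $P_H$, and $i_0$ lies beyond the first $M$ such classes. Thus $D(i_0)\le(1+\varepsilon)^{-M}D(p_H+1)$. By (4.1) and the choice of $M$,

$$i_0>\lambda(p_H+1)>\lambda\theta u_H.$$

Put $i_1=\max\{i_0,\,p_{\{j\}}+1\}$. Since $i_0\notin P_{\{j\}}$, items $i_0$ and $i_1$ are in the same class. At most $u_H$ items have a copy in $H$, so the increase due to $j$ and $H$ is at most

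$$\gamma W_ju_HD(i_0)\le\frac{\gamma}{\lambda\theta}\,W_j\,i_1D(i_1).$$

Take $m=\max\{i_1,2n_j\}\le n$. Since $i_1>\theta n_j$, we have $m\le2i_1/\theta$. By (4.1) and (4.3),

$$W_j\,i_1D(i_1)\le\sigma[2/\theta]\,W_j\,mD(m)\le2\sigma[2/\theta]\,\mu_j.$$

Summing over the at most $\gamma$ hubs of $\mathcal H_j$, the increase at $j$ is at most $2\gamma^2\sigma[2/\theta]\mu_j/(\lambda\theta)\le\varepsilon\mu_j/2$.

By the choice of $\theta$, the first two cases together contribute at most $\varepsilon\mu_j/2$ in expectation. The expected net increase is therefore at most $\varepsilon\sum_j\mu_j\le\varepsilon\Phi$, and some outcome attains this bound. Combining the runs and the flat intervals gives $s_j\le a_j^*$ for every $j$. The lemma follows because $F_j$ is nondecreasing. □

*Proof of Proposition 3.1.* For smooth $D$, find a cheapest plan over all divisions by Lemma 4.2, and convert it by Lemma 4.1. Lemma 4.3 and the initial rounding give the required bound with $(1+\varepsilon)^2$ in place of $1+\varepsilon$. Rescale $\varepsilon$.

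For arbitrary $D$, there are $O(1+\log\Delta)$ distinct popularities after rounding, including zero. Use the corresponding intervals as flat intervals, with no runs. Then $D'=D$, all items are tracked, and every solution defines a plan of the same cost. An orbit in Section 4.2 is now described by $O(1+\log\Delta)$ integers, which gives the stated running time. □

## 5. Hardness Results

We first show that the product form of the demands does not suffice by itself.

**Theorem 5.1.** *There are constants $c>1$ and $\varepsilon_0>0$ such that it is NP-hard to approximate the problem within $1+\varepsilon_0$ when $D(i)=c^{-i}$ and $G$ is a tree of depth two with link lengths 1 and 2.*

*Proof.* For some $\xi>0$, the following is NP-hard [8]. Given a cubic graph and an integer $\tau$, distinguish the case where it has a vertex cover of size at most $\tau$ from the case where all vertex covers have size at least $(1+\xi)\tau$. Let the graph have vertices $1,\dots,k$ and $m$ edges. We may assume $\tau\ge m/3$.

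The items are the vertices, and $c\ge4$ is an integer. The tree has a root of cache size $\tau$, joined by a link of length 1 to a node of cache size $k$. Both nodes have weight zero. For each edge $e=\{i,j\}$ with $i<j$, add two nodes.

- The node $x_e$ is joined to the root by a link of length 1. It has $q(x_e)=i$ and $d(x_e)=c^i$.
- The node $y_e$ is joined to $x_e$ by a link of length 2. It has $q(y_e)=j-1$ and $d(y_e)=c^j$.

All numbers have polynomial bit length.

Suppose that there is a cover of size at most $\tau$. Store it at the root, and store all items at the node of cache size $k$. Store $1,\dots,j-1$ at $y_e$ and $1,\dots,i-1$ at $x_e$. Choose an end of $e$ in the cover, and put the other end in the last slot of $x_e$.

The requests $(x_e,i)$ and $(y_e,j)$ together cost 3. Requests for earlier items at the respective nodes cost nothing, and those for later items cost at most $6/(c-1)$ in total. Hence $\mathrm{OPT}\le(3+6/(c-1))m$.

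Conversely, consider any placement. If $x_e$ lacks an item before $i$, or $y_e$ lacks an item before $j$, these two nodes pay at least $c\ge4$. Otherwise, $y_e$ does not store $j$, and $x_e$ stores at most one of $i$ and $j$. The two requests above then cost at least 3, and at least 4 if the root stores neither $i$ nor $j$.

If all covers have size at least $(1+\xi)\tau$, the items at the root leave at least $\xi\tau$ edges uncovered. The cost is then at least $(3+\xi/3)m$. Choosing $c$ with $6/(c-1)<\xi/3$ proves the theorem. □

**Theorem 5.2.** *With three equally popular items, the problem is strongly NP-hard on planar graphs. On general graphs, it is NP-hard to approximate within some constant greater than 1.*

*Proof.* Let $D(i)=1$ for $i=1,2,3$, and take a connected graph with $m$ edges. Give each vertex cache size 1 and weight 0. Subdivide each edge by a node of cache size 0 and weight 1, using links of length 1. Join each subdividing node, by a link of length 3, to a new leaf of cache size 3 and weight 0.

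We may assume that all caches are full. A subdividing node pays 5 if the ends of its edge store different items, and 7 otherwise. Thus OPT is $5m$ plus twice the minimum number of monochromatic edges in a coloring with three colors.

The construction preserves planarity, and planar 3-colorability is NP-complete [18]. On general graphs, it is NP-hard to distinguish 3-colorable graphs from those in which every coloring leaves a fixed positive fraction of the edges monochromatic [26]. □

In particular, the scheme of Theorem 2.1 cannot be replaced by an exact algorithm or a fully polynomial scheme unless NP-hard problems have randomized polynomial-time algorithms.

## 6. Conclusion

We gave a randomized PTAS for cache placement with any number of items, when all nodes share a smooth popularity and the network excludes a fixed minor. The scheme respects the cache sizes exactly. Rapidly decaying popularity makes the problem hard to approximate on trees, and uniform popularity leaves it hard to approximate on general networks.

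The exponent of the running time grows very quickly with $1/\varepsilon$, so the scheme is not intended as a practical algorithm. Three questions remain open in this work.

- Is there a PTAS on minor-free networks for every popularity whose positive values are within a polynomial factor of each other?
- Can Zipf instances on trees be solved exactly in polynomial time?
- Does Theorem 2.1 extend to the variant in [20] where each item has its own prescribed original? Our proof exchanges items freely, which such originals prevent.
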